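# Greedy Play Finds an $\epsilon$-Best Arm in Pay-Per-Reward Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Sabato's theorem on pay-per-reward bandits: an $\epsilon$-best arm can be identified at a cost linear in the total expected reward, however many arms there are. The proof uses a new algorithm, which samples all arms equally, then plays greedily, and returns the arm that leads at a random time. Its analysis needs one counting argument and the inequalities of Markov and Chebyshev. The assumptions are unchanged, and the cost bound is slightly stronger.

## 1 Introduction

Suppose that an advertiser compares a large collection of search queries, and pays for every click during the comparison. Testing a query that attracts few clicks is then cheap. The advertiser may hope that the bill for finding a good query depends on the total click rate $W$, and not on the number of queries $K$.

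Sabato [1] formalized this as the *Pay-Per-Reward* (PPR) bandit problem and proved such a bound. Her algorithm, MAB-PPR, eliminates arms in rounds. Its analysis must show that each round removes a constant fraction of an unknown total reward and keeps a good arm. It must also handle rounds in which a single heavy arm blocks progress.

*Our contribution.* We obtain the full guarantee of [1] without eliminating arms. The reason is that greedy play corrects its own errors. While the optimal arm is estimated well, a bad arm can lead only through a wrong estimate, and playing it replaces that estimate. Since variances are bounded by means, the expected number of wrong estimates, over all arms and all time, is a small multiple of $W$. Hence the leader at a random time is likely to be good, already for a horizon proportional to $W$.

Our algorithm, Greedy-PPR, differs from the one named in the theorem of [1], and it draws one random integer. For readers interested in MAB-PPR itself, Appendix A gives a separate short proof of its guarantee. The main proof does not use the appendix.

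**Paper structure.** Section 2 gives the model and a bound on median-of-means estimates. Section 3 states the result, Section 4 gives the algorithm, and Section 5 analyzes it. Section 6 concludes.

### 1.1 Related work

The closest work is [1], which contains the only earlier proof of the theorem that we know of. It builds on the median-elimination algorithm of [2] for unit costs. Also for unit costs, [3] improved the constants by counting overestimated arms and adding a random sample of arms to an elimination scheme.

The ingredients of our proof are known from other settings. [4, 5] bound the regret of greedy play on the event that the running estimate of a good arm never falls too low, and Lemma 5.1 is a form of their argument. The number of plays of arms that are not $\epsilon$-optimal is studied in [6, 7]. Returning the arm played at a uniformly random time is the "empirical distribution of plays" rule of [8]. Median-of-means estimation [see, e.g., 9] was used for bandits in [10] and for PPR in [1]. We combine these with an error probability proportional to each arm's mean, and with a horizon chosen from a rough estimate of $W$.

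## 2 Setting and Preliminaries

We use the model of [1]. The arms are $[K]=\{1,\dots,K\}$, and their rewards form a non-negative random vector $\mathbf X=(X_1,\dots,X_K)$, whose coordinates may be dependent. Pulling a set of arms reveals the corresponding coordinates of a fresh independent copy of $\mathbf X$. Each pull of arm $i$ costs its *weight* $w_i:=\mathbb E[X_i]$.

Write $W_A:=\sum_{i\in A}w_i$ and $W:=W_{[K]}$. Neither the weights nor $W$ are known to the algorithm. We assume $W>0$, since otherwise every arm is optimal and free. Fix an arm $i^*$ of maximal weight $w^*$. Arm $i$ is *$\epsilon$-optimal* if $w_i\ge w^*-\epsilon$, and *bad* otherwise.

**Assumption 2.1.** *Every arm satisfies $\mathrm{Var}(X_i)\le w_i\le 1$.*

**Assumption 2.2.** *For a given $V\ge0$, every $A\subseteq[K]$ satisfies $\mathrm{Var}(\sum_{i\in A}X_i)\le VW_A$.*

A *batch* consists of $\ell$ independent draws of a random variable. The $(s,\ell)$-*MoM estimate* is the median of the means of $s$ independent batches, taking the lower median if $s$ is even. The following bound is standard, except that we keep track of the factor $p$.

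**Lemma 2.3.** *Let $\hat w$ be the $(s,\ell)$-MoM estimate for a variable with mean $w$ and variance $\sigma^2$, where $s\ge2$. If $a>0$ and $16\sigma^2/(\ell a^2)\le p\le1$, then $\mathbb P[|\hat w-w|>a]\le p\,2^{-s}$.*

*Proof.* By Chebyshev's inequality, each batch mean errs by more than $a$ with probability at most $p/16$. If the median does so, then so do at least $s/2$ batch means. A union bound over subsets of the batches bounds the probability of this by $2^s(p/16)^{s/2}=p^{s/2}2^{-s}\le p\,2^{-s}$. $\square$

## 3 Main result

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1)$. Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Greedy-PPR outputs an $\epsilon$-optimal arm and pays at most*
$$O\left(W\left(\frac{\log(2/\delta)}{\epsilon^2}+V\right)\right).$$

The implied constant is universal. The bound in [1, Theorem 3.1] is $O(W\log(1/\delta)\max(1/\epsilon^2,V/\epsilon))$, where for $\delta$ near $1$ the logarithm is read as $\log(C/\delta)$, as in the proof there. Theorem 3.1 implies this bound, and saves a factor of $\log(1/\delta)/\epsilon$ in the term involving $V$.

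## 4 The Greedy-PPR algorithm

In Alg. 1, the *estimate* of an arm is the median of all its batch means so far. The *leader* is the arm with the largest estimate, with ties going to the smallest index.

---

**Algorithm 1** Greedy-PPR

**Input:** $\epsilon,\delta\in(0,1)$ and $V\ge0$. Set $m=\lfloor V\rfloor+1$, $\ \ell=\lceil 64/\epsilon^2\rceil$ and $q=\lceil2\log_2(6/\delta)\rceil$.

1. Pull all arms $m$ times, and let $Z$ be the total observed reward divided by $m$.
2. Set $M=\lfloor\delta Z/2\rfloor+1$, and draw $\tau$ uniformly from $\{0,\dots,M-1\}$.
3. Pull all arms for $q$ batches of size $\ell$.
4. Repeat $\tau$ times: pull the current leader for one more batch of size $\ell$.
5. **Return** the current leader.

---

Lines 1 and 2 serve only to choose the stopping time. The factor $\delta/2$ lets Markov's inequality control the cost of line 4. We compensate for the shortened horizon by making $2^{-q}$ of order $\delta^2$ instead of $\delta$, which changes $q$ only by a constant factor.

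**Infinitely many arms.** The analysis applies unchanged to countably many arms with $W<\infty$. The weights are summable, and almost surely so are the estimates at each step, so an optimal arm and a leader exist. Suppose, as in [1], that a pull of all arms returns a finite list of non-zero rewards. Then Alg. 1 can be run by storing only the listed arms, since all other estimates are zero.

## 5 Analysis

We prove Theorem 3.1 with explicit constants, as Theorem 5.3. Think of the batch means for lines 3 and 4 as drawn in advance, in a *table* $(Y_{i,s})_{i\in[K],\,s\ge1}$, where $Y_{i,s}$ is the mean of the $s$'th batch of arm $i$. The entries for a fixed arm are i.i.d., and the table is independent of $(Z,\tau)$. We need no independence between arms.

Let $I_t$ be the leader after $t$ iterations of line 4, if that line were repeated forever. The sequence $I_0,I_1,\dots$ is determined by the table, and the output is $I_\tau$.

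Let $\hat w_{i,s}$ be the median of $Y_{i,1},\dots,Y_{i,s}$. Call a pair $(i,s)$ with $s\ge q$ *wrong* if $|\hat w_{i,s}-w_i|>\epsilon/2$. Let $N_i$ be the number of wrong pairs of arm $i$, and let $N:=\sum_iN_i$. We use two lemmas, which are proved after the theorem.

**Lemma 5.1.** *If $N_{i^*}=0$, then $I_t$ is bad for at most $N$ values of $t$.*

**Lemma 5.2.** *$\mathbb P[\tau>W]\le\delta/2$ and $\mathbb E[W/M]\le8/\delta$.*

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, the arm $I_\tau$ is $\epsilon$-optimal and the cost is at most $W(m+(q+1)\ell)$.*

*Proof.* By Assumption 2.1 and the choice of $\ell$, Lemma 2.3 applies to arm $i$ with $a=\epsilon/2$ and $p=w_i$. Hence
$$\mathbb E[N_i]\le\sum_{s\ge q}w_i2^{-s}=2^{1-q}w_i\le\frac{\delta^2}{18}\,w_i .$$
It follows that $\mathbb P[N_{i^*}>0]\le\delta^2/18$ and $\mathbb E[N]\le\delta^2W/18$.

Given the table and $Z$, the time $\tau$ is uniform over $M$ values. By Lemma 5.1, the independence of $N$ and $M$, and Lemma 5.2,
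$$\mathbb P[I_\tau\text{ is bad}]\le\mathbb P[N_{i^*}>0]+\mathbb E\Big[\frac NM\Big]\le\frac{\delta^2}{18}\Big(1+\mathbb E\Big[\frac WM\Big]\Big)\le\frac{\delta^2}{18}\cdot\frac9\delta=\frac\delta2 .$$

Lines 1 and 3 together cost $(m+q\ell)W$. Line 4 costs at most $\ell\tau$, since weights are at most $1$. By Lemma 5.2, $\ell\tau\le\ell W$ except with probability $\delta/2$. $\square$

*Proof of Lemma 5.1.* Let $s_t$ be the number of batches that $I_t$ has at time $t$. The pairs $(I_t,s_t)$ are distinct, because the leader receives a new batch at each step. If $N_{i^*}=0$, the estimate of $i^*$ is always at least $w^*-\epsilon/2$, and hence so is the estimate of the leader. Therefore $(I_t,s_t)$ is wrong whenever $w_{I_t}<w^*-\epsilon$. $\square$

*Proof of Lemma 5.2.* We have $\tau\le\delta Z/2$ and $\mathbb E[Z]=W$, so Markov's inequality gives the first claim.

By Assumption 2.2, $\mathrm{Var}(Z)\le VW/m\le W$, so Chebyshev's inequality gives $\mathbb P[Z<W/2]\le4/W$. We always have $M\ge1$, and $Z\ge W/2$ implies $M\ge\delta W/4$. Thus
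$$\mathbb E\Big[\frac WM\Big]\le W\cdot\frac4W+\frac4\delta\le\frac8\delta.\qquad\square$$

This completes the proof of Theorem 3.1.

## 6 Conclusion

Greedy play with a random stopping time achieves the pay-per-reward guarantee. The number of arms drops out because each arm's expected number of wrong estimates is bounded in proportion to its weight. Dependence between arms matters only when choosing the stopping time, where Assumption 2.2 is used for the single set $A=[K]$.

---

# Supplementary Material

## A The guarantee for MAB-PPR itself

Lemma 2.3 also shortens the analysis of the original algorithm. We keep the outline of [1], but replace the proofs of its Lemmas 5.2, 5.3 and 5.7 by Markov's inequality and a weighted union bound.

The theorem of [1] holds for a suitable choice of universal constants. In the notation there, we choose $C_q=9/2$, $C_q'=12$, $C_1=C_2=C_3=C:=10^5$, $N_{\rm final}=18$, $\theta=1/2$ and $\rho=0.95$. Let $V\ge1$, as MAB-PPR requires, and put
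$$\epsilon_t=(1-\rho)\rho^{t-1}\epsilon/2,\qquad\delta_t=\delta/2^t,\qquad q_t=\tfrac92\ln(12/\delta_t).$$
Sample sizes are rounded up. Starting from $S=[K]$, round $t$ of MAB-PPR is as follows.

1. If $|S|\le18$, return the arm of $S$ with the largest $(\frac92\ln(18/\delta_t),\,C/\epsilon^2)$-MoM estimate.
2. Sort $S$ in increasing order of $(q_t,\,C\max(1/\epsilon_t^2,V/\epsilon_t))$-MoM estimates $\hat w_i$.
3. From one fresh sample of pulls of $S$, compute the $(q_t,\,CV/\epsilon)$-MoM estimate $\widetilde W_A$ of $W_A$ for every prefix $A$, including the empty one.
4. If $\widetilde W_S\le\epsilon/4$, return any arm of $S$. Otherwise remove the longest prefix $A$ with $\widetilde W_A\le\widetilde W_S/2$.

**Theorem A.1** ([1, Theorem 3.1]). *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, MAB-PPR outputs an $\epsilon$-optimal arm and pays $O(W\log(2/\delta)\max(1/\epsilon^2,V/\epsilon))$.*

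*Proof.* Condition on the history before round $t$. If step 1 applies, then by Lemma 2.3 all its estimates are within $\epsilon/4$ except with probability $\delta_t$. The output is then within $\epsilon/2$ of the best arm in $S$.

Otherwise, let $U=W_S$ and $u=\max(U,\epsilon/8)$. Let $L$ be the longest prefix of weight at most $U/3$, and $H$ the shortest prefix of weight at least $2U/3$. Call $i$ *accurate* if $|\hat w_i-w_i|\le\epsilon_t/2$. We have $2^{-q_t}\le\delta_t/12$ and $C\ge16\cdot18^2\cdot8$, so Lemma 2.3 shows that the following hold together except with probability $\delta_t$.

- **(a)** The best arm of $S$ is accurate, and the inaccurate arms weigh at most $U/3$ in total. By the lemma with $p=1$ and Markov's inequality, this fails with probability at most $4\delta_t/12$.
- **(b)** Every $i\in S$ has $|\hat w_i-w_i|\le u/18$. By the lemma with $p=w_i/u$, summed over $i$, this fails with probability at most $\delta_t/12$.
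- **(c)** $|\widetilde W_A-W_A|\le u/18$ for $A=L,H,S$. These sets are fixed before step 3. By Assumption 2.2 and the lemma with $p=1$, this fails with probability at most $3\delta_t/12$.

Assume that no round fails, which has probability at least $1-\sum_t\delta_t=1-\delta$. If step 4 returns an arm, then (c) gives $U\le\epsilon/2$, so the output is again within $\epsilon/2$ of the best arm in $S$.

If step 4 does not return, then (c) gives $U\ge\epsilon/8$. So $u=U$, and (c) further gives $\widetilde W_L\le\widetilde W_S/2<\widetilde W_H$. Prefix estimates are monotone because rewards are non-negative. Thus the removed prefix contains $L$ and is strictly contained in $H$, and the remaining set $S'$ satisfies $S'\subseteq S\setminus L$ and $W_{S'}>U/3$.

*Correctness.* By (a), $S'$ contains an accurate arm. The best arm of $S$ is also accurate, and it either survives or is ranked below this arm. Hence the maximal weight drops by at most $\epsilon_t$. The total loss over the run is at most $\sum_t\epsilon_t+\epsilon/2=\epsilon$.

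*Cost.* If $W_L\ge U/6$, then $W_{S'}\le5U/6$. Otherwise the arm following $L$ weighs more than $U/6$. By (b), every arm of $S\setminus L$ then weighs more than $U/6-2U/18=U/18$, so $|S'|\le18$ and the next round is the last.

Consequently, round $t$ starts with weight at most $(5/6)^{t-2}W$. The run ends at the latest when the weight is below $\epsilon/8$. Round $t$ pulls each remaining arm $O(t\rho^{-2t}\log(2/\delta)\max(1/\epsilon^2,V/\epsilon))$ times. Since $\rho^2>5/6$, summing the costs over $t$ gives the stated bound. $\square$
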